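# When inertial data determine the relative motion of a kinematic chain with loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kok, Eckhoff, Weygers and Seel proved that accelerometers and gyroscopes determine the relative orientation across a joint if the specific force of the joint centre changes direction. We replace this sufficient condition by a necessary and sufficient one for all chains of ball and hinge joints, with or without loops. We assume one error-free inertial sensor unit per segment and known joint geometry. A joint that lies on no loop must be excited, but other joints need not be. For generic joint data the condition reduces to a count on the graph obtained by contracting the excited joints. If the remaining joints rest or move vertically, and are not in free fall, then for almost all of their horizontal positions the chain is globally observable exactly when this graph has strength greater than $3/2$. Three wider classes of motions have the thresholds $5/4$, $6/5$ and $9/8$. In particular, some movable mechanisms are observable while standing still. Above the threshold, and for the same generic data, orientation errors grow at most linearly with bounded sensor and calibration errors. Without genericity, deciding unobservability is NP-hard.

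## 1 Introduction

Inertial measurement units (IMUs) are used to track robot arms, linked aerial vehicles and human limbs. Steel and electric motors disturb the magnetic field near such systems, so it is desirable to work with accelerometers and gyroscopes only. The heading of one segment relative to another must then be inferred from the joints that connect the segments.

The basic guarantee for this approach is due to Kok et al. [1]. They consider two segments and one joint, and prove that the relative orientation is observable whenever the specific force of the joint centre and its derivative are linearly independent. Their theorem can be applied to each joint of a longer chain. It gives no information about a joint that stands still or only moves vertically, as happens during hovering or at the base of a robot.

Many mechanisms contain loops. Examples are parallel manipulators and groups of aerial vehicles that carry a common load. In such chains the joints cannot be analysed one at a time, because a loop can remove an ambiguity that each of its joints would allow. We determine when this happens. Throughout, every segment carries an IMU, and every joint is a ball joint or a hinge between two segments. Except in item 3 below, the signals are exact and the joint geometry is known, as in the analysis of [1]. There are four contributions.

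1. For every chain and every motion, we describe all motions with the same inertial data by finitely many algebraic equations (Theorem 1). This contains the theorem of [1], and shows that excitation is necessary at joints that lie on no loop.
2. Our main result decides, by a count on a graph, whether the relative motion is unique, finitely ambiguous or continuously ambiguous (Theorem 2). It holds for almost all joint data in each of four classes of motions, which exclude ball joints in permanent free fall. It also identifies exactly the pairs of segments whose relative pose is observable for almost all data.
3. We bound the orientation error under bounded sensor and calibration errors in the cases where Theorem 2 gives observability of the chain (Theorem 3). For a joint whose specific force changes direction the bound is explicit, which addresses a question raised in the conclusion of [1].
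4. We show that deciding unobservability for arbitrary joint positions is NP-hard, even at rest (Theorem 4). The count in Theorem 2 takes polynomial time.

## 2 Related work

### 2.1 Observability in magnetometer-free tracking

A recent review [2] still relies on the condition of [1], and lists the need for motion as a limitation of magnetometer-free methods. Eckhoff et al. [3] give a condition for a double hinge whose middle segment has no sensor. Li et al. [4] estimate the sensor locations together with the relative orientation, and study the effect of excitation in simulations and experiments. Melis et al. [5] treat two IMUs with an additional relative position sensor. Goffin et al. [6] write ball and hinge constraints on the group $SE_2(3)$ to design invariant filters for kinematic trees. We use the same group. We are not aware of an earlier characterisation of observability for chains with loops.

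### 2.2 Rigidity of frameworks

Our equations resemble those of rigid bodies joined by hinges, and several ideas come from that field. Tay [7] and Whiteley [8] characterised generic infinitesimal rigidity of body–hinge frameworks by packings of spanning trees. Vermant [9] extended such counts to a class of Lie group actions with one-dimensional stabilisers. Lemma 2 below is the Tay–Whiteley argument and is not new.

Observability is a global property, so infinitesimal rigidity does not settle it. The closest global result is that of Jordán, Király and Tanigawa [10]. For hinges in three-dimensional space their criterion is the inequality that we obtain in class III below, and that threshold should be credited to them. In the plane their criterion is 3-edge-connectivity. It differs from ours because their bodies may be mirrored, whereas a segment with an IMU may not. Our classes II and IV involve Galilean groups, which are not covered by [10].

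Jordán and Tanigawa [11] study the pairwise question for body–bar frameworks, and the extremal partition that we use is the superbrick partition of [12]. Our proofs also adapt the use of equilibrium stresses [13], Hendrickson's parity argument [14] and the averaging of two equivalent frameworks [15]. Theorem 4 is in the spirit of Saxe's hardness results [16].

## 3 Modelling

### 3.1 Segments and joints

A chain is a connected multigraph $\Gamma$ whose vertices are the segments and whose edges are the joints. The sensor on segment $i$ has orientation $R_i(t)\in SO(3)$ and position $p_i(t)$ in the navigation frame. These are smooth on a window $[0,T]$ and satisfy

$$\dot R_i=R_i[\omega_i\times],\qquad \ddot p_i=R_if_i+g. \tag{1}$$

Here $\omega_i$ and $f_i$ are the gyroscope and accelerometer signals, and $g$ is gravity. A joint $e=ij$ with known lever arms $r_{ie},r_{je}$ imposes

$$p_i+R_ir_{ie}=p_j+R_jr_{je}. \tag{2}$$

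A hinge also has known unit axes $h_{ie},h_{je}$ and imposes

$$R_ih_{ie}=R_jh_{je}=:h_e(t). \tag{3}$$

A *motion* is a solution of (1)–(3). Joint limits and collisions are not modelled. Further constraints can only remove ambiguities, so all sufficient conditions below also apply to other rotational joints if these are treated as ball joints.

### 3.2 Excitation of a joint

Put $q_i=p_i-\tfrac12gt^2$ and $c_e=q_i+R_ir_{ie}$. Then $c_e(0)$ and $\dot c_e(0)$ are the initial position and velocity of the joint centre. Its specific force in the navigation frame is $F_e=\ddot c_e$.

Let $W_e\subseteq\mathbb R^3$ be the span of all $F_e(t)$, $t\in[0,T]$, together with all $h_e(t)$ if $e$ is a hinge. We call $e$ *excited* if $\dim W_e\ge2$. For example, a ball joint at rest has $\dim W_e=1$, while a hinge at rest is excited unless its axis is vertical. The case $W_e=0$ occurs only for a ball joint whose centre is in free fall during the whole window.

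## 4 Observability analysis

**Definition 1.** Two motions are *indistinguishable* if all signals $\omega_i,f_i$ agree on $[0,T]$. For a given motion, the relative pose $(R_i^{\mathsf T}R_j,\;R_i^{\mathsf T}(p_j-p_i))$ is *observable* if it is the same function of time for every indistinguishable motion. The same term is used for the relative orientation. The chain is observable if all relative poses are.

The competing motion need not be close to the true one.

### 4.1 An exact condition for all motions

A triple $\gamma=(G,u,v)\in SO(3)\times\mathbb R^3\times\mathbb R^3$ acts on curves by $c(t)\mapsto Gc(t)+u+tv$. These maps form the group $SE_2(3)$.

**Theorem 1.** *Consider any chain and any motion.*

*(a) The indistinguishable motions are exactly*

$$\hat R_i=G_iR_i,\qquad \hat q_i=G_iq_i+u_i+tv_i, \tag{4}$$

*where the constants $\gamma_i=(G_i,u_i,v_i)$ satisfy, for every joint $e=ij$,*

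$$\begin{aligned}(G_i-G_j)W_e&=0,\\ G_ic_e(0)+u_i&=G_jc_e(0)+u_j,\\ G_i\dot c_e(0)+v_i&=G_j\dot c_e(0)+v_j.\end{aligned} \tag{5}$$

*The relative pose of any two segments $i,j$ is observable if and only if $\gamma_i=\gamma_j$ in every solution of (5).*

*(b) The relative pose across an excited joint is observable. If a joint is not excited and lies on no loop, the relative orientation across it is not observable.*

*Proof.* The curves (4) solve (1) with the same signals, and each initial state is obtained from exactly one $\gamma_i$. They are therefore all the solutions with these signals. For these curves, (2) and (3) read

$$(G_i-G_j)c_e(t)+(u_i-u_j)+t(v_i-v_j)=0,\qquad (G_i-G_j)h_e(t)=0. \tag{6}$$

A function vanishes identically exactly when its second derivative does and its value and slope at zero vanish. This gives (5). By (4), the relative orientation is unchanged exactly when $G_i=G_j$. In that case the relative position changes by $R_i^{\mathsf T}G_i^{\mathsf T}(u_j-u_i+t(v_j-v_i))$. This proves (a).

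Two rotations that agree on a plane are equal. At an excited joint, (5) thus gives $G_i=G_j$ and then $\gamma_i=\gamma_j$. Now let $e$ be unexcited and on no loop. Choose a rotation $G\ne I$ that fixes $W_e$ pointwise. Assign $(G,(I-G)c_e(0),(I-G)\dot c_e(0))$ to all segments on one side of $e$, and the identity to the others. This solves (5). ∎

**Remark 1.** Since $\dot F_e(t)\in W_e$, the condition $F_e\times\dot F_e\ne0$ of [1] implies excitation. The definition in [1] uses derivatives at one instant in place of a window. Requiring (6) and all its derivatives to vanish at $t=0$ leads again to (5), with $W_e$ now spanned by the derivatives of all orders $\ge0$ of $F_e$ and $h_e$ at zero. The criteria of Theorems 1 and 2 therefore also hold for instantaneous observability.

**Remark 2.** The model analysed in [1] equates the accelerations of the joint centre, which gives only the first line of (5). On a tree the other two lines can always be solved for $u_i,v_i$, so nothing is lost. On a loop they constrain the rotations. The equivalence of the position and acceleration models noted in [1] thus does not extend to chains with loops.

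### 4.2 A counting rule

Multiplying all $\gamma_i$ on the left by one group element preserves (5). By Theorem 1, two solutions give the same relative poses exactly when they are related in this way. The relative motions compatible with the data therefore correspond to the *normalised* solutions, those with $\gamma_1=\mathrm{id}$.

Contract all excited joints of $\Gamma$, and delete every edge whose two ends have been merged. We call the result the *reduced graph* $H$. By Theorem 1(b), solving (5) on $\Gamma$ is the same as solving it on $H$. From now on we assume that $W_e\neq0$ on the edges of $H$, so that $W_e=\mathbb Rn_e$ for a unit vector $n_e$.

We distinguish four classes of motions by conditions on the edges of $H$. If all $n_e$ are equal, we call their direction vertical and the orthogonal plane horizontal.

| Class | Condition | Joint data $x_e$ | $(d,m)$ | $D$ | $\kappa=\frac{D}{D-1}$ |
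|---|---|---|---|---|---|
| I | equal $n_e$, equal horizontal velocities | horizontal part of $c_e(0)$ | $(2,1)$ | 3 | $3/2$ |
| II | equal $n_e$ | horizontal parts of $c_e(0),\dot c_e(0)$ | $(2,2)$ | 5 | $5/4$ |
| III | equal $\dot c_e(0)$ | $n_e,\ c_e(0)$ | $(3,1)$ | 6 | $6/5$ |
| IV | none | $n_e,\ c_e(0),\ \dot c_e(0)$ | $(3,2)$ | 9 | $9/8$ |

Class I includes rest, hovering and vertical take-off, which are the unobservable motions simulated in [1].

Equations (5) take one common form in the four classes. Consider a normalised solution, and recall that $H$ is connected. In classes I and II, the first line of (5) says that every $G_i$ is a rotation about the vertical. The vertical parts of the other lines then say that $u_i$ and $v_i$ are horizontal, so the problem is planar. In classes I and III, let $w$ be the common horizontal or spatial velocity, respectively. The third line of (5) says only that $v_i=(I-G_i)w$, so $v_i$ can be eliminated.

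The remaining unknowns, again written $\gamma_i=(G_i,U_i)$, lie in the group

$$\mathcal G=SO(d)\ltimes\mathbb R^{d\times m},\qquad\dim\mathcal G=D.$$

The joint data lie in a connected manifold $M$ of dimension $D-1$, on which $\mathcal G$ acts transitively:

$$\begin{aligned}d=2:&\quad M=\mathbb R^{2\times m},&\gamma a&=Ga+U,\\ d=3:&\quad M=S^2\times\mathbb R^{3\times m},&\gamma(n,a)&=(Gn,\,Ga+U).\end{aligned}$$

Equations (5) become

$$\gamma_ix_e=\gamma_jx_e\qquad\text{for every edge }e=ij. \tag{7}$$

For a partition $P$ of the vertices of a multigraph $K$, let $K/P$ be obtained by merging each part into one vertex and deleting the edges inside the parts. The *strength* of $K$ is

$$\sigma(K)=\min_{|P|\ge2}\frac{|E(K/P)|}{|P|-1},$$

with $\sigma=\infty$ for a single vertex. It can be computed in polynomial time [17]. We can now state the main result.

**Theorem 2.** *Fix a connected multigraph $H$ and one of the four classes, with its threshold $\kappa$. There is a set $\mathcal N\subset M^{E(H)}$ of measure zero such that (a) and (b) hold for every motion in this class with reduced graph $H$ and joint data $x\notin\mathcal N$.*

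*(a) The chain is observable if and only if $\sigma(H)>\kappa$. If $\sigma(H)=\kappa$, the number of relative motions compatible with the inertial data is finite and at least two. If $\sigma(H)<\kappa$, there is a continuum of them.*

*(b) The relative pose of two segments is observable if their vertices lie in a common subgraph of $H$ of strength greater than $\kappa$.*

*No further pair can be added to (b):*

*(c) For any other pair of vertices $i,j$, there is a non-empty open set of joint data for which (7) has a solution with $\gamma_i\ne\gamma_j$. For motions with such data, the corresponding relative pose is not observable.*

Applying the theorem of [1] joint by joint establishes observability of the chain only when $H$ is a single vertex.

**Remark 3.** The exceptional set depends on the class. A motion of class I also belongs to class IV, but may be exceptional there. In class I every $x$ is realised by a chain of ball joints at rest. For a particular mechanism, symmetry or the rigidity of its segments may force $x$ into $\mathcal N$. Such cases are covered by Theorem 1.

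### 4.3 Proof of the counting rule

We study (7) on arbitrary multigraphs $K$. Subgraphs have at least one vertex and need not be connected. Define

$$\delta(K)=D(|V(K)|-1)-(D-1)|E(K)|,$$

the number of normalised unknowns minus the number of equations. Call $K$ *sparse* if $\delta\ge0$ for all its subgraphs, and *tight* if in addition $\delta(K)=0$. Writing $K[S]$ for an induced subgraph, we have for every partition $P$

$$\delta(K)=\delta(K/P)+\sum_{S\in P}\delta(K[S]). \tag{8}$$

The maximum of $\delta(K/P)$ over $|P|\ge2$ is negative, zero or positive according as $\sigma(K)$ is greater than, equal to or less than $\kappa$.

We regard points of $M$ as matrices with $d$ rows, with the Frobenius inner product. An element $\xi=(\Omega,U)$ of the Lie algebra $\mathfrak g$ of $\mathcal G$ acts by $\xi a=\Omega a+U$, or by $\xi(n,a)=(\Omega n,\Omega a+U)$. Orient the edges arbitrarily, and for $y\in M^{E(K)}$ define

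$$J_K(y):\mathfrak g^{V(K)}\to\bigoplus_eT_{y_e}M,\qquad \xi\mapsto\big((\xi_i-\xi_j)y_e\big)_{e=ij}.$$

At a solution $\gamma$, the Jacobian of (7) with respect to $\gamma$ is $J_K(y)$ with $y_e=\gamma_ix_e$. The solution is *regular* if this map is onto. Common left multiplication preserves regularity.

The *partition of a solution* groups the vertices with equal $\gamma_i$. A solution with partition $P$ is the same as a solution on $K/P$ with pairwise distinct values.

**Lemma 1.** *For almost all $x$, the partition $P$ of every solution on $K$ has the following properties: $K/P$ is sparse, and the induced solution on $K/P$ is regular.*

*Proof.* Let $L$ be a multigraph that is sparse after deleting at most one edge. If $d=3$, restrict attention to data in which no two $n_e$ are parallel. This removes a closed null set. Let $Z_L$ be the set of pairs $(\gamma,x)$ that solve (7) on $L$, with $\gamma$ normalised and its values pairwise distinct. We claim that at each point of $Z_L$ the differential of (7) in both variables,

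$$(\xi,z)\mapsto\big((\xi_i-\xi_j)y_e+(G_i-G_j)z_e\big)_e,\qquad \xi_1=0,\quad z_e\in T_{x_e}M, \tag{9}$$

maps onto $\bigoplus_e T_{y_e}M$.

Let $(w_e)$, with $w_e\in T_{y_e}M$, be orthogonal to the image. Both $G_i^{\mathsf T}w_e$ and $G_j^{\mathsf T}w_e$ lie in $T_{x_e}M$, so varying $z_e$ shows that they are equal. Thus $G_jG_i^{\mathsf T}$ fixes every column of $w_e$. This rotation is not the identity, because $G_i=G_j$ and (7) would give $\gamma_i=\gamma_j$. If $d=2$, it follows that $w_e=0$.

If $d=3$, every column of $w_e$ is a multiple of the rotation axis $\hat n_e=G_in_e=G_jn_e$. The first column is tangent to the sphere at $\hat n_e$ and hence vanishes. So $w_e=(0,\hat n_e\lambda_e^{\mathsf T})$ with $\lambda_e\in\mathbb R^m$. Varying the translational part of $\xi_i$ gives

$$\sum_{e\ni i}\pm\,G_in_e\lambda_e^{\mathsf T}=0 \tag{10}$$

for $i\ne1$, with signs given by the orientation. Summing these equations gives (10) for $i=1$ too.

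Suppose that some $\lambda_e\ne0$, and let the edges with $\lambda_e\ne0$ cover $k$ vertices. Since $\kappa\le6/5$, there are at most $1+\frac65(k-1)<\frac32k$ such edges. Some vertex therefore meets exactly one or two of them. At that vertex (10) is impossible, as no two $n_e$ are parallel. This proves the claim.

It follows that $Z_L$ is empty or a manifold of dimension $D(|V(L)|-1)$. Consider its projection to $M^{E(L)}$. If $\delta(L)<0$, the image has measure zero. In any case, almost every $x$ is a regular value by Sard's theorem. At a point over a regular value, each $z$ can be completed to an element of the kernel of (9). The image of (9) is then already attained with $z=0$, so the solution is regular.

Discard these null sets for the finitely many such $L$ that are subgraphs of quotients of $K$. Let $\gamma$ be a solution with partition $P$. If $K/P$ were not sparse, a minimal non-sparse subgraph $L$ would have $\delta(L)<0$ and would be sparse after deleting an edge. Restricting $\gamma$ to $L$ and normalising would give a point of $Z_L$ over $x$, which has been excluded. Hence $K/P$ is sparse, and regularity follows by taking $L=K/P$. ∎

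The next lemma uses two classical facts [18,19]. A multigraph splits into $D$ forests if every subgraph on $k$ vertices has at most $D(k-1)$ edges. It contains $D$ edge-disjoint spanning trees if every partition $P$ is crossed by at least $D(|P|-1)$ edges.

**Lemma 2.** *For almost all $x$ the following hold. (a) If $K$ is sparse, then $J_K(x)$ is onto. (b) If $\sigma(K)\ge\kappa$, then the kernel of $J_K(x)$ consists of the constant families $\xi$.*

*Proof.* The entries of $J_K(x)$ are analytic on the connected manifold $M^{E(K)}$. Its rank is therefore maximal almost everywhere, and it suffices to find one suitable $x$.

The elements of $\mathfrak g$ that vanish at a point of $M$ form the line spanned by $\zeta=(\Omega,-\Omega a)$. Here $\Omega=[n\times]$ if $d=3$, and $\Omega$ is a fixed non-zero skew matrix if $d=2$. These elements span $\mathfrak g$: taking $a=0$ gives the rotations, and differences give all $(0,\Omega a)$. Choose points $x^1,\dots,x^D$ whose elements $\zeta^1,\dots,\zeta^D$ form a basis.

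Replace each edge by $D-1$ parallel copies and apply the facts above. In case (a) we obtain forests $\mathcal T_1,\dots,\mathcal T_D$ in $K$ such that each edge lies in exactly $D-1$ of them. In case (b) we obtain spanning trees such that each edge lies in at most $D-1$ of them. Choose $s(e)$ with $e\notin\mathcal T_{s(e)}$ and put $x_e=x^{s(e)}$.

Now $J_K(x)\xi=0$ says that, for each $s$, the $\zeta^s$-coordinate of $\xi$ is constant along all edges with $s(e)\ne s$. In case (a) these edges form $\mathcal T_s$. The kernel then has dimension $\sum_s(|V|-|E(\mathcal T_s)|)=D|V|-(D-1)|E|$, so the map is onto. In case (b) they contain a spanning tree, so $\xi$ is constant. ∎

We also need the homotopy invariance of intersection numbers modulo two [20, Ch. 2]. Let $\Psi_\tau:X\to Y$ be a smooth homotopy, and let $\Delta\subset Y$ be a closed submanifold of codimension $\dim X$. Suppose that $\{(\gamma,\tau):\Psi_\tau(\gamma)\in\Delta\}$ is compact and that both end maps are transversal to $\Delta$. Then the numbers of points that the two end maps send into $\Delta$ have the same parity. Indeed, after a small compactly supported perturbation, these points form the boundary of a compact one-dimensional manifold.

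**Lemma 3.** *If $K$ is tight and has at least two vertices, then (7) has a non-constant solution for almost all $x$.*

*Proof.* The graph is connected, since otherwise (8) would give $\delta(K)\ge D$. It has $\kappa(|V|-1)>|V|-1$ edges, so some edge $e_0$ lies on a cycle. Fix $B\in\mathbb R^{d\times m}$ of norm one. In the equation for $e_0$, add $\tau B$ to the $a$-component of the right-hand side. The two sides of the equations define a homotopy $\Psi_\tau:\mathcal G^{|V|-1}\to(M\times M)^E$ on normalised families. Let $\Delta$ be the product of the diagonals. Its codimension equals $D(|V|-1)$ because $\delta(K)=0$.

Any solution satisfies $\|U_i-U_j\|\le2\|a_e\|$ on the edges $e\ne e_0$. These edges connect $K$, so all $U_i$ are bounded independently of $\tau$. On $e_0=ij$ we have $\|U_i-U_j-\tau B\|\le2\|a_{e_0}\|$. Hence there is no solution for some large $\tau_1$, and the solution set over $[0,\tau_1]$ is compact.

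By Lemma 2(a), the constant solution at $\tau=0$ is regular for almost all $x$. If it were the only solution, the two ends of the homotopy would be transversal with one and zero intersections. This contradicts parity. ∎

**Lemma 4.** *If $K$ is sparse and $i\ne j$, there is a non-empty open set of data for which some solution has $\gamma_i\ne\gamma_j$.*

*Proof.* We find such a solution on a tight subgraph, move it close to the identity, and extend it to $K$.

*Step 1: a tight subgraph.* Let $\mu$ be the minimum of $\delta$ over the subgraphs containing $i$ and $j$. If $\mu>0$, join $i$ to $j$ by a new path with $D-1$ edges. Adding the whole path to a subgraph containing $i,j$ changes $\delta$ by $D(D-2)-(D-1)^2=-1$. A proper part of the path adds at least as many new vertices as edges, and so does not lower $\delta$. A subgraph on new vertices only is a forest and has $\delta\ge0$. The enlarged graph is thus sparse, and $\mu$ has dropped by one.

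Solutions restrict to $K$, and open sets of data project to open sets. We may therefore assume $\mu=0$. Let $L$ be a tight subgraph containing $i,j$ with as few vertices as possible. By sparsity it is an induced subgraph. By (8), the graph $K/L$ obtained by merging its vertices is sparse.

*Step 2: a solution on $L$.* Lemmas 1 and 3 give data $x$ on $L$ and a non-constant solution $\gamma$, with partition $P$, such that $L/P$ is sparse and $\gamma$ is regular on $L/P$. In (8) for $L$, the terms on the right are non-negative and sum to zero. Each part therefore induces a tight graph. By minimality, $i$ and $j$ lie in different parts.

*Step 3: moving it close to the identity.* We work on $L/P$. After a common left multiplication, we may assume that all $I+G_k$ are invertible. The Cayley map

$$C(\Omega,U)=\big(G,(I+G)U\big),\qquad G=(I+\Omega)(I-\Omega)^{-1},$$

is a bijection from $\mathfrak g$ onto the group elements with this property. On the space of matrices containing $M$, the map $z\mapsto z-\xi z$ is bijective, and

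$$C(\xi)(z-\xi z)=z+\xi z. \tag{11}$$

Write $\gamma_k=C(\xi_k)$. For an edge $e=kl$ put $y_e=\gamma_kx_e$, $z_e=\frac12(x_e+y_e)$ and $b_e=\frac12(y_e-x_e)$. By (11), $\xi_kz_e=b_e=\xi_lz_e$. For real $s$ put $x_e(s)=z_e-sb_e$ and $y_e(s)=z_e+sb_e$. Applying (11) again gives

$$C(s\xi_k)x_e(s)=y_e(s)=C(s\xi_l)x_e(s).$$

If $d=3$, the first columns of $x_e(s)$ and $y_e(s)$ are $(I\mp s\Omega_k)(I-\Omega_k)^{-1}n_e$. They have the same non-zero length. We rescale them to unit length, which preserves the equations.

The curve $y(s)$ is analytic, and $J_{L/P}(y(s))$ is onto at $s=1$. It is therefore onto for arbitrarily small $s>0$. For such $s$ the elements $C(s\xi_k)$ are distinct and close to the identity. By the implicit function theorem, for every neighbourhood $O$ of the identity there is a non-empty open set of data on $L$ that admit a solution with values in $O$ and $\gamma_i\ne\gamma_j$. The data on edges inside the parts of $P$ are arbitrary.

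*Step 4: extension.* By Lemma 2(a), choose data $x'$ on the edges outside $L$ for which $J_{K/L}(x')$ is onto. Constants lie in its kernel, so it remains onto when $\xi$ is set to zero at the merged vertex. By the implicit function theorem, the equations on these edges can be solved for the $\gamma_k$ with $k\notin V(L)$, provided the data are near $x'$ and the $\gamma_k$ with $k\in V(L)$ lie in a small enough neighbourhood $O$. Apply Step 3 with this $O$, and take the product of the two open sets of data. ∎

*Proof of Theorem 2.* Let $\mathcal N$ be the union of the null sets of Lemmas 1–3, applied to all subgraphs and all quotients of $H$ that satisfy their hypotheses.

Let $K\subseteq H$ have strength greater than $\kappa$. Then $\delta(K/P)<0$ whenever $|P|\ge2$. By Lemma 1, every solution is constant on $K$. This proves (b), and sufficiency in (a).

Now let $\sigma(H)\le\kappa$. Among the partitions that maximise $\delta(H/P)$, choose $P^*$ with the most parts, and put $K=H/P^*$. The one-part partition has value zero, so $|P^*|\ge2$. The graph $K$ is sparse, because by (8) merging a set $S$ with $\delta(K[S])<0$ would increase $\delta$. Solutions on $K$ give solutions on $H$.

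If $\sigma(H)<\kappa$, then $\delta(K)>0$. By Lemma 2(a) and the implicit function theorem, the normalised solutions on $K$ near the constant one form a manifold of dimension $\delta(K)$.

If $\sigma(H)=\kappa$, then $K$ is tight, and Lemma 3 gives a second solution. To prove finiteness, take any normalised solution on $H$, with partition $P$. We have $\delta(H/P)\le0$, so by Lemma 1 the graph $H/P$ is tight and the solution is regular on it. It is thus an isolated point of the real algebraic set of normalised solutions on $H/P$. Such a set has finitely many isolated points, and there are finitely many $P$. This completes (a).

For (c) we may assume $\sigma(H)\le\kappa$. Each part $S$ of $P^*$ induces a subgraph of strength greater than $\kappa$. Otherwise $S$ would have a partition $Q$ with $|Q|\ge2$ and $\delta(H[S]/Q)\ge0$. By (8), refining $P^*$ by $Q$ would then add parts without decreasing $\delta$. A pair not covered by (b) therefore lies in two different parts of $P^*$, and Lemma 4 applied to $K$ proves (c). ∎

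### 4.4 Sensor and calibration errors

We next compare the true motion with any motion, marked by hats, of a chain with the same graph and joint types. Assume that for all segments and joints, and at all times in the window,

$$\|\hat\omega_i-\omega_i\|\le\varepsilon_\omega,\quad\|\hat f_i-f_i\|\le\varepsilon_a,\quad\|\hat r_{ie}-r_{ie}\|\le\varepsilon_r,\quad\|\hat h_{ie}-h_{ie}\|\le\varepsilon_h.$$

This describes any estimate that is consistent with bounds on noise, bias and calibration error. Let $\bar f$ bound all $\|f_i(t)\|$, let $\bar r$ bound all $\|r_{ie}\|$, and put

$$\eta=2\varepsilon_r+2\bar r\varepsilon_\omega T+\varepsilon_aT^2+\tfrac13\bar f\varepsilon_\omega T^3.$$

Let $\tilde c_e$ be $c_e$ minus its least-squares affine fit on $[0,T]$. Let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of $\Sigma_e=\frac1T\int_0^T\tilde c_e\tilde c_e^{\mathsf T}\,dt$. Then $\lambda_2>0$ exactly when the values of $F_e$ span at least a plane. Matrix norms in this subsection are spectral norms.

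**Theorem 3.** *(a) The angular error $\theta$ of the relative orientation across a joint $e$ at time zero satisfies*

$$2\sin(\theta/2)\,\sqrt{\lambda_2+\lambda_3}\le\eta.$$

*(b) Suppose that the true motion is as in Theorem 2, with $x\notin\mathcal N$ and $\sigma(H)>\kappa$. There is a constant $C_0$, depending only on the true chain and motion, such that for all segments $i,j$ and all $t\in[0,T]$,*

$$\|\hat R_i^{\mathsf T}\hat R_j-R_i^{\mathsf T}R_j\|\le C_0(\varepsilon_\omega+\varepsilon_a+\varepsilon_r+\varepsilon_h).$$

*Proof.* Choose $\gamma_i\in SE_2(3)$ so that (4) matches the orientation, position and velocity of the second motion at time zero. The derivative of $\hat R_iR_i^{\mathsf T}$ is $\hat R_i[(\hat\omega_i-\omega_i)\times]R_i^{\mathsf T}$, so $\|\hat R_i-G_iR_i\|\le\varepsilon_\omega t$. The second derivative of $\hat q_i-G_iq_i-u_i-tv_i$ therefore has norm at most $\varepsilon_a+\bar f\varepsilon_\omega t$. Integrating twice and adding the lever arm gives

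$$\|\hat c_e-G_ic_e-u_i-tv_i\|\le\eta/2.$$

The same holds at the other end of $e$. The two left-hand sides in (6) are thus bounded by $\eta$ and $2(\varepsilon_h+\varepsilon_\omega T)$, respectively.

Removing the affine fit does not increase the mean square. Hence $\operatorname{tr}\big((G_i-G_j)^{\mathsf T}(G_i-G_j)\Sigma_e\big)\le\eta^2$. If $n$ is an axis of $G_i^{\mathsf T}G_j$, then $(G_i-G_j)^{\mathsf T}(G_i-G_j)=4\sin^2(\theta/2)(I-nn^{\mathsf T})$. Since $\operatorname{tr}((I-nn^{\mathsf T})\Sigma_e)\ge\lambda_2+\lambda_3$, part (a) follows.

For (b), let $\Phi(\gamma)$ collect all left-hand sides of (6), with the supremum norm. It is a smooth map into a finite-dimensional space. Common left multiplication changes neither $\|\Phi\|$ nor $\|G_i-G_j\|$, so we consider normalised $\gamma$. By Theorem 2, $\Phi$ vanishes only at the identity.

The kernel of the derivative of $\Phi$ at the identity is described by (5) with skew matrices in place of the $G_i$. A skew $3\times3$ matrix that vanishes on a plane is zero, so the excited joints can again be contracted. The eliminations of Section 4.2, with $v_i=-\Omega_iw$ in classes I and III, then give $J_H(x)\xi=0$ with $\xi_1=0$. By Lemma 2(b), the derivative is injective.

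Thus $\|\Phi(\gamma)\|\ge c\max_i\|G_i-I\|$ near the identity, for some $c>0$. Because $\Gamma$ is connected, the set $\{\|\Phi\|\le1\}$ is compact, so $\|\Phi\|$ is bounded away from zero elsewhere. The inequality therefore holds everywhere with a smaller $c$. Finally, $\|\hat R_i^{\mathsf T}\hat R_j-R_i^{\mathsf T}R_j\|\le\|G_i-G_j\|+2\varepsilon_\omega T$. ∎

**Remark 4.** Part (a) connects the error to the cross product used in [1]. Expanding $c_e$ in Legendre polynomials gives $\Sigma_e=\alpha\alpha^{\mathsf T}+\beta\beta^{\mathsf T}+O(T^8)$, where $\alpha=T^2F_e(0)/(12\sqrt5)+O(T^3)$ and $\beta=T^3\dot F_e(0)/(120\sqrt7)+O(T^4)$. If $F_e(0)\times\dot F_e(0)\ne0$, it follows that as $T\to0$,

$$\sqrt{\lambda_2+\lambda_3}\sim\frac{\|\alpha\times\beta\|}{\|\alpha\|}\sim\frac{T^3}{120\sqrt7}\,\frac{\|F_e(0)\times\dot F_e(0)\|}{\|F_e(0)\|}.$$

### 4.5 Exceptional joint data

Unless P = NP, no polynomial-time criterion can cover all joint data.

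**Theorem 4.** *It is NP-hard to decide whether a chain of ball joints at rest, with integer joint coordinates, is unobservable.*

*Proof.* We reduce from the following NP-complete form of subset sum: given integers $b_1,\dots,b_N$, does a non-empty subfamily sum to zero? Put $A=1+\sum_k|b_k|$, $s_{2k-1}=2^kA+b_k$ and $s_{2k}=2^kA$.

Identify the horizontal plane with $\mathbb C$. Form a ring of segments $1,\dots,2N$, with indices modulo $2N$, and join $l-1$ to $l$ at the point $s_l$. For each $l$ add an auxiliary segment, joined to $l-1$ at $s_l+1$ and to $l$ at $s_l+\mathrm i$. The chain is in class I.

In a solution of (7), $\gamma_{l-1}^{-1}\gamma_l$ is a rotation about $s_l$ by a unit complex number $z$. The auxiliary segment can be placed exactly when $|\mathrm iz-1|=\sqrt2$, that is, when $z=\pm1$. Its placement is then unique. Normalised solutions therefore correspond to index sets $l_1<\dots<l_r$ for which the half-turns $w\mapsto2s_l-w$ compose to the identity. This means that $r$ is even and

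$$s_{l_1}-s_{l_2}+\dots-s_{l_r}=0.$$

The alternating sum differs from $A\sum_k2^k\epsilon_k$ by less than $A$. Here $\epsilon_k=\pm1$ if exactly one of $2k-1,2k$ is chosen, and $\epsilon_k=0$ otherwise. It can thus vanish only if all $\epsilon_k=0$. The index set is then a union of pairs, and the sum equals the sum of the corresponding $b_k$. A non-constant solution exists exactly when a non-empty subfamily sums to zero. ∎

## 5 Examples

The following statements hold for joint data outside the null set of Theorem 2.

### 5.1 A single loop

If a loop has $k\ge2$ unexcited joints, its reduced graph is a cycle of strength $k/(k-1)$. The loop is observable exactly when $k<D$. It therefore tolerates two, four, five or eight unexcited joints in classes I, II, III and IV, respectively. For a ring of three segments with ball joints at rest, the second solution has the mirror-image triangle as its horizontal outline.

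### 5.2 A parallel mechanism at rest

Join two platforms by $s\ge2$ rods with ball joints at both ends, and place an IMU on every platform and rod. A partition that keeps the platforms together has ratio at least two in the definition of $\sigma$. A partition that separates them and has $k\le s$ further parts is crossed by at least $s+k$ joints. Hence $\sigma=2s/(s+1)$, attained by the partition into single segments.

At rest, two rods leave a continuum of relative poses and three rods leave a finite ambiguity. With four rods the chain is observable. The platforms then still have two relative degrees of freedom, each rod can spin about its own axis, and no joint satisfies the condition of [1].

### 5.3 Linked aerial vehicles

Suppose that vehicles are linked by ball joints and remain connected after any two joints are removed. Every part of a partition with $|P|\ge2$ is then left by at least three joints. Thus $|E(\Gamma/P)|\ge\frac32|P|$, and $\sigma>3/2$. Such a formation is observable while hovering and during vertical take-off. These are the phases in which the two-vehicle system of [1] loses observability.

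## 6 Conclusion

For chains of ball and hinge joints with known geometry and one ideal IMU per segment, we have replaced the sufficient condition of [1] by an exact one. Joints outside loops must be excited. For generic data in four classes of motions, the strength of the reduced graph decides whether the loops compensate for missing excitation, and this can happen with no motion at all. An estimator benefits from the loops only if it retains their position and velocity constraints.

The results are theoretical and have not been tested on experimental data. The counting rule does not cover ball joints in permanent free fall. Biases are treated as bounded errors and are not estimated, and the constant in Theorem 3(b) is not uniform in the geometry.
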